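# Deciding Asymptotic Truth Learning in a Social Network is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential learning on a social network, agents predict a binary ground truth one at a time, using a noisy private signal and the earlier predictions of their neighbors. Lu, Chong, Lu and Gao conjectured that it is NP-hard to decide whether some decision ordering lets almost every agent predict correctly. Úradník, Wang and Gao proved that maximizing the learning rate is NP-hard on directed networks, but at a fixed signal accuracy none of the networks in their reduction learns. We prove the conjecture for Bayesian agents on connected undirected networks, with a uniform prior and ties broken by a fair coin. For every fixed rational accuracy $p\in(\frac12,1)$ there is a $c>0$ such that it is NP-hard to distinguish $n$-agent networks with optimal learning rate at least $1-n^{-c}$ from those with optimal learning rate at most $1-c$. We also prove a gap of this kind for majority vote on directed networks.

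## 1 Introduction

A large population holds enough private information to identify the truth, yet it may fail to use it. When people decide in turn and watch one another, a few early mistakes can lead everyone else to disregard what they know [2, 3, 12]. Restricting who sees whom, and choosing who speaks first, can prevent such herding. One would therefore like to recognize the networks in which this can be done.

**Our Model.** Agents occupy the vertices of a graph and receive independent binary signals, each correct with probability $p$. They act in a publicly known order and see the predictions of their earlier neighbors. The learning rate is the expected fraction of correct predictions. A family of networks achieves *asymptotic truth learning* if its learning rate under the best ordering tends to 1.

Lu, Chong, Lu and Gao [11] studied this notion on undirected graphs. They gave sufficient conditions for it and conjectured that deciding it is NP-hard. Úradník, Wang and Gao [15] showed that the optimal learning rate of a directed network is NP-hard to compute, and that for Bayesian agents with $p>\sqrt{7/8}$ it is hard to approximate. In their networks each prediction depends on a bounded number of signals. For fixed $p$, the learning rate thus stays away from 1 whether or not the encoded formula is satisfiable.

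**Our Results.** We prove the conjecture for Bayesian agents on connected undirected graphs (Theorem 3.1). We take a uniform prior, the fair-coin tie-breaking rule of [15], and any fixed rational $p\in(\frac12,1)$. A satisfiable formula gives a network in which the best ordering makes only a polynomially small fraction of the agents err. An unsatisfiable formula gives a network in which a constant fraction errs under every ordering.

It follows that the least expected number of mistakes is hard to approximate within a polynomial factor. For majority vote we obtain a similar gap on directed graphs by a much shorter argument (Theorem 4.1).

The undirected case calls for a different kind of reduction from that of [15]. A large induced star or binary tree produces a very accurate agent, and Bayesian agents pass this accuracy along any available path [11]. A graph that mirrors the incidence structure of a formula is therefore liable to learn for reasons unrelated to the formula. We instead encode the formula in the lengths of cycles, which control the low-order digits of a likelihood ratio.

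**Related Literature.** Hązła, Jadbabaie, Mossel and Rahimian [9] prove that computing a Bayesian agent's action is PSPACE-hard under repeated opinion exchange. Guo, Xiong and Gao [7] study random orderings. They show that learning in that setting needs large independent sets, by counting the agents who use their own signals; Lemma 3.9(a) uses a related count.

Sugano [13] and Chen [5] construct deterministic networks that learn with bounded signals, using partial observation and disagreement to control likelihood ratios. Sugano also steers log odds into a prescribed interval. Their constructions come with a fixed ordering, whereas our upper bounds must hold for every ordering.

We also use several classical ideas: comparison of a Bayesian agent with a simple imitation rule [1], Blackwell's comparison of experiments [4], rare runs as a source of strong evidence [6], and the digit encoding of constraints in knapsack reductions [10].

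## 2 Problem Statement

We use the model of [15] with a uniform prior. The ground truth $\theta$ is uniform on $\{0,1\}$. Given $\theta$, the vertices $v$ of a graph $G$ receive independent signals $s_v$ with $\Pr[s_v=\theta]=p$. They announce predictions $a_v$ in an ordering $\sigma$. Agent $v$ sees $s_v$ and the predictions of its earlier neighbors, or of its earlier in-neighbors if $G$ is directed. The graph, the ordering and $p$ are common knowledge.

Under the *Bayesian rule* $\mu^B$, an agent announces the more probable state and tosses a private fair coin at a tie. Under the *majority rule* $\mu^M$, it announces the majority of the bits it sees, including $s_v$, and follows $s_v$ at a tie.

**Definition 2.1 (Optimal LR).** For a graph $G$ with $n$ vertices, the optimal learning rate is
$$\overline{\mathcal L}^*(G,\mu)=\max_\sigma\frac1n\sum_v\Pr[a_v=\theta].$$
The problem NETWORK LEARNING asks whether $\overline{\mathcal L}^*(G,\mu)\ge1-\varepsilon$.

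Asymptotic truth learning is a property of families. We express its hardness as the hardness of distinguishing rate $1-o(1)$ from rate at most $1-c$, for a constant $c>0$.

## 3 Proof of NP-hardness for the Bayesian Model

**Theorem 3.1.** *Fix a rational $p\in(\frac12,1)$, with uniform prior and fair-coin tie-breaking. There is a $c>0$ such that, given a connected undirected graph $G$ on $n$ vertices, it is NP-hard to distinguish*
$$\overline{\mathcal L}^*(G,\mu^B)\ge1-n^{-c}\qquad\text{from}\qquad\overline{\mathcal L}^*(G,\mu^B)\le1-c.$$

### 3.1 Proof Idea

In a clique, the public log-likelihood ratio is a signed sum of contributions from the members. We arrange that this sum can come exponentially close to a target exactly when a formula $\varphi$ is satisfiable. An agent switches abruptly from revealing its information to herding, and this lets us widen the tiny gap to a constant gap in the best accuracy of one agent.

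Next we build an *amplifier*. It never makes an observer very accurate, but on a rare event it gives overwhelming evidence. We pass its output through *filters*, which drown that event in noise unless they are supplied with a sufficiently accurate prediction. The agent built from $\varphi$ supplies the last filter. A long path that reads many copies of this gadget learns the truth exactly when the rare events survive.

### 3.2 Gadgets & Notation

Let $\bar p=1-p$ and $\lambda=p/\bar p$. We write $\log$ for the logarithm to base $\lambda$ and put $\operatorname{err}(x)=1/(1+\lambda^x)$. The law given state $\theta$ is $P_\theta$, and independence always means independence given $\theta$. Constants may depend on $p$, but never on the formula or the ordering.

The *evidence* of an outcome $x$ is $\operatorname{ev}(x)=\log(P_1(x)/P_0(x))$. A signal has evidence $\pm1$. Evidence from independent sources adds, and a Bayesian agent follows the sign of its total evidence.

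Complementing all signals and coins complements all predictions and exchanges $P_0$ with $P_1$. Hence the complement $\bar x$ of an outcome satisfies $P_1(\bar x)=P_0(x)$. In particular, a prediction with error probability $\operatorname{err}(x)$ has evidence $\pm x$. We call $x\ge1$ its *strength*.

We use two standard facts.

- Processing an observation, possibly with coins, does not increase its largest absolute evidence.
- An agent's accuracy is nondecreasing in the strength of an input that is independent of its other inputs, since a weaker input can be simulated by adding noise.

**Definition 3.2 (Gadget).** A *gadget* $H$ is an undirected graph with a set of *terminals*. Its *reach* is the largest evidence of an outcome of the terminals' predictions, over all orderings of $H$. A *port* is a gadget with one terminal, its *root*. To *attach* $H$ at an outside vertex $v$ is to join $v$ to every terminal, with no other edges leaving $H$.

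Suppose $H$ is attached at $v$. The agents of $H$ who precede $v$ behave exactly as they would in $H$ alone, and they are independent of everything else that $v$ sees. So $v$ receives absolute evidence at most $\operatorname{reach}(H)$ from $H$, under any ordering of the whole network.

The reach of a port is the best strength of its root, and $\operatorname{err}(\operatorname{reach})$ is its *least error*. Reach is additive over disjoint unions.

For a port $P$ and a gadget $H$, let $P\circ H$ be the port obtained by attaching both at a new root. The *spine of length $L$ over $H$* is obtained from a single vertex by applying this operation $L$ times, with fresh copies of $H$.

**Lemma 3.3 (Spine).**

(a) $\operatorname{reach}(P\circ H)\le\max\{\operatorname{reach}(P),\operatorname{reach}(H)+1\}$.

(b) *Suppose that under some ordering $H$ has an outcome with evidence at least $R-1$ and $P_1$-probability at least $\kappa$. If $P$ has least error $e\ge\operatorname{err}(R)$, then $P\circ H$ has least error at most $e-p\kappa(e-\operatorname{err}(R))$. Consequently the spine of length $L$ over $H$ has least error at most $\operatorname{err}(R)+(1-p\kappa)^L$.*

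*Proof.* For (a), raise the strength of the input from $P$ to the stated maximum. This can only help the new root, and copying that input is then optimal.

For (b), let $x$ be the given outcome together with private signal 1. Put $\alpha=P_1(x)\ge p\kappa$ and $\beta=P_0(x)$, so that $\beta/(\alpha+\beta)\le\operatorname{err}(R)$. The root could announce 1 on $x$, announce 0 on $\bar x$, and copy $P$ otherwise. This rule has error
$$e(1-\alpha-\beta)+\beta\le e-p\kappa(e-\operatorname{err}(R)).$$
The last claim follows by iteration, since a root can always copy its predecessor. ∎

We need two basic ports. The port $\mathrm{Star}(j)$ is a root with $2j$ leaves. For $t=2^{-k}$ with $k\ge2$, the port $\mathrm{Ring}(t)$ is a rooted cycle of length $k+2$. Let $V_j$ be the strength of the majority of $2j+1$ signals. Thus $V_0=1$, and $V_1$ corresponds to accuracy $\hat p=3p^2-2p^3$.

**Lemma 3.4 (Stars and Rings).**

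(a) *The possible strengths of the root of $\mathrm{Star}(j)$ are $V_0,\dots,V_j$. The increments $V_{j+1}-V_j$ exceed $\rho=\log\frac1{4p\bar p}>0$ and tend to $\rho$.*

(b) *The possible accuracies of the root of $\mathrm{Ring}(t)$ are $p$, $\hat p$ and $\hat p-(\hat p-p)t$.*

The proof is in Appendix A. A ring is *on* in the last case and *off* when its accuracy is $\hat p$. We fix a star whose reach $U$ satisfies $U>V_1+1$, and call it the *large star*.

A *clique gadget* is a clique of terminals, called members, each with its own port attached. A *history* lists the predictions of an initial segment of the members under some ordering. Put $C_0=1+\log(2/\bar p)$.

**Lemma 3.5 (Clique).**

(a) *Suppose a member sees a history of evidence $S$ and a port prediction of strength $x$, with $|S|<x-1$. Then it copies its port, and the evidence becomes $S\pm x$.*

(b) *In general, the evidence added by a member is $\psi(a)$, where $a$ is the accuracy of its port and $\psi$ belongs to a fixed finite family. Each $\psi$ is smooth on $(0,1)$ and is the logarithm of a rational function over $\mathbb Q$. It is nondecreasing if the member announces 1 and nonincreasing if it announces 0.*

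(c) *Suppose the port of member $w$ has reach at most $Z$, where $Z>1$, and the other ports have reach at most $W\le Z$. Let $\Sigma$ be the set of evidences of histories that do not contain $w$. Then the gadget has reach at most*
$$\max\bigl\{Z+C_0,\ \ 2W-1,\ \ Z+\max\{S\in\Sigma:S<Z-1\}\bigr\}.$$

*Proof.* A member's port is independent of the history, which gives (a).

Given the history, the member's probability of announcing 1 is a nondecreasing map from (port prediction, signal) to $\{0,\frac12,1\}$. There are finitely many such maps. Average the map over the signal, with the port prediction fixed at $i$, to get $f_i$ in state 1 and $g_i$ in state 0. Announcing 1 adds evidence
$$\log\frac{af_1+(1-a)f_0}{(1-a)g_1+ag_0}.$$
Since $f_1\ge f_0$ and $g_1\ge g_0$, this is nondecreasing in $a$. The case of announcing 0 is symmetric, and an unseen port gives a constant function. This proves (b).

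For (c), consider one step from $S$ to $S'$. By symmetry assume $S\ge0$, and put $x=0$ if the port is unseen. There are three cases.

1. If $S<x-1$, then $|S'|\le S+x$. This is at most the second term for a member other than $w$, and at most the third term for $w$.
2. If $S>x+1$, the member herds and $S'=S$.
3. Otherwise, a member with signal 1 announces 1 with probability at least $\frac12$. Announcing 1 therefore adds evidence in $[0,\log(2/\bar p)]$, while announcing 0 adds evidence in $[-x-1,0]$. So $-2\le S'\le x+C_0$, and $C_0>2$.

Induction along the history proves (c). ∎

Our last tool produces ports of prescribed reach. It is proved in Appendix B.

**Lemma 3.6 (Tuning).** *There is a constant $x_0$ with the following property. For every constant $x_1$, given $x\in[x_0,x_1]$ and $b\in\mathbb N$, one can construct in time polynomial in $b$ a connected port whose reach is within $2^{-b}$ of $x$.*

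### 3.3 The Formula Gadget

SAT is NP-complete when each clause has at most three literals and each variable occurs at most three times [14]. For each variable $x$, replace $\lnot x$ by a new variable $x'$ and add the clause $\lnot x\lor\lnot x'$. This preserves satisfiability.

We may therefore assume that each clause of $\varphi$ is *positive* (no negated literals) or *negative* (only negated literals), and that each variable occurs at most four times. Let $\varphi$ have $N$ variables and $M$ clauses.

**Lemma 3.7 (Formula Gadget).** *One can construct in polynomial time a gadget $K_\varphi$ of reach $O(1)$, and numbers $R_\varphi=O(1)$ and $\delta\ge2^{-O(N+M)}$, with these properties.*

- *If $\varphi$ is unsatisfiable, then $\operatorname{reach}(K_\varphi)\le R_\varphi-\delta$.*
- *If $\varphi$ is satisfiable, some ordering has an outcome with evidence at least $R_\varphi+\delta$ and $P_1$-probability $2^{-O(N)}$.*

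*The number $R_\varphi$ can be computed to $b$ bits in time polynomial in $b$ and $|\varphi|$.*

*Proof.* We choose a large even constant $D$, and later a large integer constant $g$. Give clause $j$ the number
$$t_j=2^{-g(N+M+j)}.$$

*The ports.* The port of a variable is a root with $D$ ports attached: one $\mathrm{Ring}(t_j)$ for each clause $j$ containing the variable, and copies of $\mathrm{Star}(1)$ for the rest. A *blank* port has $D$ copies of $\mathrm{Star}(1)$.

Both kinds have the same reach $W$, attained when the root sees $D$ predictions of accuracy $\hat p$. Take $D$ large enough that $W>x_0+V_1+C_0+1$.

Suppose the root sees all $D$ inputs and each ring is on or off. Since $V_1>1$, for large $g$ the root follows the majority of these inputs and uses its signal on an even split. Its accuracy is a symmetric polynomial in their accuracies, with positive partial derivatives. Its strength is therefore
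$$W-\gamma\sum_{j\text{ on}}t_j+O(t_1^2),\tag{1}$$
where $\gamma>0$ is a constant and $\gamma\ln\lambda$ is rational.

*The clique.* The gadget $K_\varphi$ has a leader with port $\mathrm{Star}(1)$, one member for each variable, $N+1$ members with blank ports, and a member $w$ whose port is specified below. Put $\gamma_j^*=-\gamma$ for positive clauses and $\gamma_j^*=\gamma$ for negative ones. The target is
$$S^*=V_1+W+\sum_j\gamma_j^*t_j .$$

*Satisfiable formulas.* Fix a satisfying assignment. For each clause, turn on its ring at exactly one variable that satisfies it, and turn all other rings off.

Consider the following history. The leader announces 1. Each variable announces its truth value and is paired with a blank member that announces the opposite, each pair acting in the order 0, 1. The remaining blank member then announces 1.

Before that last step the evidence alternates between $V_1$ and $V_1-W$, up to $O(Mt_1)$. Both values are smaller than $W-1$ in absolute value, so Lemma 3.5(a) applies at every step. The history has probability $2^{-O(N)}$, and by (1) its evidence is $S^*+O(Nt_1^2)$.

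*Unsatisfiable formulas.* Take any ordering and any history without $w$. The root of each port uses one of finitely many monotone rules. For a fixed rule, its accuracy is a polynomial over $\mathbb Q$ that is nondecreasing in the accuracies of its inputs. By Lemma 3.4(b), it is nonincreasing in each $t_j$.

Expanding the functions of Lemma 3.5(b) at $t=0$ shows that the history has evidence
$$S=S_0+\sum_j\gamma_jt_j+O(Nt_1^2).$$
The following hold, with constants independent of $g$.

- The number $\lambda^{S_0}$ is a product of $O(N)$ rationals from a fixed finite set.
- Each $\gamma_j$ is a sum of at most three numbers from a fixed finite set, one for each variable of clause $j$ in the history.
- A variable's contribution to $\gamma_j$ is at most 0 if it announces 1, and at least 0 if it announces 0.

If $S_0\ne V_1+W$, then $\lambda^{S_0-V_1-W}$ is a rational other than 1 with $O(N)$ bits. So $|S_0-V_1-W|\ge2^{-O(N)}$. For large $g$ this dominates the remaining terms and gives $|S-S^*|\ge t_M$.

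Suppose $S_0=V_1+W$. If $\gamma_j=\gamma_j^*$ for all $j$, then every positive clause contains a variable announcing 1 and every negative clause contains one announcing 0. That would satisfy $\varphi$. So there is a first $j$ with $\gamma_j\ne\gamma_j^*$, and $|\gamma_j-\gamma_j^*|$ is at least a positive constant. The later terms and the remainder total $O(2^{-g}t_j)$.

For large $g$ we thus have $|S-S^*|\ge10\delta$ in both cases, where $\delta=c_1t_M$ and $c_1>0$ does not depend on $g$. Increasing $g$ also puts the history for a satisfying assignment within $\delta$ of $S^*$.

*The last member.* By Lemma 3.6, give $w$ a port with reach $Z\in[S^*+1+2\delta,\ S^*+1+4\delta]$. Let $R_\varphi=2S^*+1$.

If $\varphi$ is satisfiable, $w$ copies its port after the history above. Its announcing 1 brings the evidence to at least $R_\varphi+\delta$.

If $\varphi$ is unsatisfiable, every $S\in\Sigma$ below $Z-1$ is at most $S^*-10\delta$. Lemma 3.5(c) and the choice of $W$ bound the reach by $R_\varphi-\delta$. In either case that lemma bounds the reach by a constant. ∎

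### 3.4 Widening the Gap

**Lemma 3.8 (Formula Port).** *For every constant $\Delta$ there are constants $B,B'$ and a polynomial-time construction of a port $P_\varphi$ whose reach is at most $B$ if $\varphi$ is unsatisfiable, and lies in $[B+\Delta,B']$ if $\varphi$ is satisfiable.*

*Proof.* Fix $j$ such that $V_j\ge R_\varphi+x_0+C_0+2$ for all $\varphi$.

*Step 1: a fixed threshold.* Let $H$ be the disjoint union of $K_\varphi$ and a port with reach within $\delta/2$ of $V_j-R_\varphi$. Let $P$ be a port with reach in $[V_j+1-2^{-b},V_j+1]$, and put $Q=P\circ H$.

If $\varphi$ is unsatisfiable, then $\operatorname{reach}(Q)\le V_j+1$ by Lemma 3.3(a). If $\varphi$ is satisfiable, Lemma 3.3(b) applies with $R=V_j+1+\delta/2$. The least error of $Q$ is then at most
$$\operatorname{err}(V_j+1)+O(2^{-b})-2^{-O(N)}\delta .$$
A suitable $b=O(N+M)$ gives $\operatorname{reach}(Q)>V_j+1$.

*Step 2: a constant gap.* Let $J$ be the clique gadget with two members: $u$, with port $\mathrm{Star}(j)$, and $w$, with port $Q$.

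If $\varphi$ is satisfiable, run both ports at full strength and let $u$ precede $w$. Both members copy their ports. The outcome $(1,1)$ has evidence above $2V_j+1$ and $P_1$-probability at least $\frac14$.

If $\varphi$ is unsatisfiable, apply Lemma 3.5(c) with $Z=V_j+1$, $W=V_j$ and $\Sigma=\{0,\pm V_0,\dots,\pm V_j\}$. The largest element of $\Sigma$ strictly below $Z-1$ is $V_{j-1}$. Hence $\operatorname{reach}(J)\le2V_j+1-c_2$, where $c_2=\min\{\rho,2\}$.

*Step 3: a large gap.* Take an integer $h\ge(\Delta+1)/c_2$. Let $P_\varphi$ be a spine of large constant length over the union of $h$ copies of $J$. By Lemma 3.3, its reach is at most $B=h(2V_j+1-c_2)+1$ in the unsatisfiable case, and at least $h(2V_j+1)\ge B+\Delta$ in the satisfiable case. Lemmas 3.3(a) and 3.5(c) bound every reach in this construction by a constant. ∎

### 3.5 Amplifiers & Filters

For $m\ge2$, the *amplifier* $A_m$ consists of two cliques $u_0,\dots,u_{2m}$ and $v_0,\dots,v_{2m}$, together with the following stars.

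- Each of $u_0$ and $v_0$ has its own $\mathrm{Star}(1)$ attached.
- For even $i\ge2$, each of $u_i$ and $v_i$ has its own large star attached.
- For odd $i$, the agents $u_i$ and $v_i$ are both joined to the root of one shared large star.

The terminals are $u_{2m-1},u_{2m},v_{2m-1},v_{2m}$.

Call a gadget *$(k,c)$-noisy* if, for every ordering and every subset of its terminals, the predictions of that subset satisfy at least one of these conditions:

- **(N1)** Every outcome has absolute evidence at most $1/c$.
- **(N2)** Some outcome with evidence at least $k$ has probability at least $c$ in both states.

**Lemma 3.9 (Amplifier).** *There are constants $c>0$ and $k_0$, independent of $m$, such that the following hold.*

(a) *$A_m$ is $(0,c)$-noisy.*

(b) *Under some ordering, $A_m$ has an outcome $f$, its* flag, *with evidence at least $2m$ and $P_1(f)=2^{-\Theta(m)}$. Every outcome other than $f$ and $\bar f$ has absolute evidence at most $k_0$.*

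*Proof of (a).* Fix any ordering. We first show that consecutive members of a clique disagree $O(1)$ times in expectation.

List the members of one clique in order of action. Let $e_i$ be the error of the $i$-th, and let $d_i$ be the probability that it disagrees with the next. Both are wrong with probability $(e_i+e_{i+1}-d_i)/2$. Member $i+2$ could follow them when they agree and use its signal otherwise. Hence
$$(p-\tfrac12)d_i\le\tfrac12(e_i+e_{i+1})-e_{i+2}.$$
The right side telescopes, so $\sum_i d_i=O(1)$. By symmetry this holds in each state.

Call an agent's signal and coin its *seed*. The *block* of a clique member consists of that member and its adjacent star, and has size at most a constant $d$. A member's prediction is a function of the seeds in its block and the earlier predictions in the two cliques.

Process the members of both cliques in order of action. If the seeds revealed so far determine the next prediction, reveal nothing. Otherwise reveal all remaining seeds in that member's block. The resulting transcript determines every prediction in both cliques.

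Unrevealed seeds keep their original law given the state and the transcript so far. At a revealing step, each of the two predictions therefore has conditional probability at least $(\bar p/2)^d$. Unless the member is first in its clique, it disagrees with its predecessor with at least this probability. It follows that the expected number of revealed seeds is at most a constant $D'$.

By Markov's inequality, transcripts with at most $2D'$ seeds have total $P_1$-probability at least $\frac12$. Each satisfies $P_0\ge\lambda^{-2D'}P_1$. For any subset of the terminals, this gives
$$\sum_x\min\{P_0(x),P_1(x)\}\ge\tfrac12\lambda^{-2D'}.$$
There are at most 16 outcomes, so one has constant probability in both states. Either it or its complement has nonnegative evidence, which proves (N2).

*Proof of (b).* Let the leaves act first, then the star roots, then each clique in index order. Let $\alpha_i$ and $\beta_i$ be the star predictions seen by $u_i$ and $v_i$. Thus $\alpha_i=\beta_i$ for odd $i$, and each clique on its own behaves as a clique gadget.

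While $\alpha_0,\alpha_1,\dots$ alternate, the history of the first clique has absolute evidence $V_1$ or $U-V_1$. Both are below $U-1$, so the next member copies its star. At the first repetition the absolute evidence becomes $U+V_1$ or $2U-V_1$. Both exceed $U+1$, so all later members herd on the repeated bit.

Consequently $u_{2m-1}$ and $u_{2m}$ disagree exactly when all of $\alpha$ alternates. The same holds for the second clique and $\beta$. There are three cases.

1. *Both sequences alternate.* Then $\alpha_0=\beta_0$. Let $f$ be the outcome with $\alpha_0=1$. The shared stars count only once, so
$$\operatorname{ev}(f)=2V_1+2mU-mU\ge2m.$$
The event fixes $3m+2$ independent bits, so its probability is $2^{-\Theta(m)}$.

2. *Exactly one alternates.* By symmetry, say it is $\alpha$, with $\alpha_0=1$. The odd entries of $\beta$ are 0, so the second clique ends with $0,0$. The sequence $\alpha$ has evidence $V_1$. Given $\alpha$, the sequence $\beta$ fails to alternate with probability at least $P_\theta(\beta_0=0)$. So this outcome has bounded evidence.

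3. *Neither alternates.* Both cliques herd on 1 if $\alpha_0=\beta_0=\alpha_1=1$. They herd on 1 and 0 respectively if $\alpha_0=1$ and $\beta$ begins $0,1,0,0$. By symmetry, all four outcomes in this case have constant probability in both states, and so have bounded evidence. ∎

Given a gadget $H$ and a port $P$, the *filter* $F(H,P)$ has two adjacent terminals $y$ and $z$, with $P$ attached at $y$ and $H$ attached at $z$.

**Lemma 3.10 (Filter).**

(a) *Suppose $H$ is $(k,c)$-noisy, $k\ge0$, and $\operatorname{reach}(P)\le X$. Then $F(H,P)$ is $(k+1,c')$-noisy, where $c'>0$ depends only on $c$, $X$ and $p$. If also $\operatorname{reach}(P)\le k+1$, then $F(H,P)$ has reach at most $1/c'$.*

(b) *Suppose that under some ordering $H$ has a flag $f$ with evidence $L$ and $P_1(f)=\pi$, and all outcomes other than $f,\bar f$ have absolute evidence at most $k$. Suppose $W=\operatorname{reach}(P)$ satisfies $k+1<W<L-1$. Then $F(H,P)$ has the same property, with $L,\pi,k$ replaced by*
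$$L-W,\qquad \pi\operatorname{err}(W),\qquad W-\log(1-\pi).$$

*Proof.* For (a), fix an ordering and let $Y$ be the predictions that $z$ sees in $H$.

If $Y$ satisfies (N1), then $(a_y,a_z)$ has bounded evidence. Indeed, it is a function of $Y$, two seeds, and the prediction from $P$ if $y$ sees it.

Otherwise let $x$ be an outcome of $Y$ as in (N2). The event $E=\{Y=x,\ s_z=1\}$ has evidence at least $k+1$ and probability at least $c\bar p$ in both states.

Suppose $z$ precedes $y$. Then $z$ announces 1 on $E$, so by symmetry both of its predictions have probability at least $c\bar p$ in both states. Thus $a_z$ has bounded evidence. So does the pair, because the other inputs of $y$ are independent of $a_z$ and have bounded evidence.

Suppose $y$ precedes $z$. Then $a_y$ is independent of $E$ and has strength $W\le\operatorname{reach}(P)$. On $E\cap\{a_y=1\}$, agent $z$ announces 1. Hence $(1,1)$ and $(0,0)$ have probability at least $c\bar p\operatorname{err}(X)$ in both states, and each single terminal satisfies (N1). For the pair there are two cases.

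- If $W\le k+1$, then on $E\cap\{a_y=0\}$ agent $z$ announces 1 with probability at least $\frac12$. All four outcomes then have constant probability in both states, which gives (N1).
- If $W>k+1$, note that given $a_y=1$, agent $z$ applies a threshold to the evidence of $(Y,s_z)$. It is therefore at least as likely to announce 1 in state 1 as in state 0. So $(1,1)$ has evidence at least $W$, which gives (N2) for $k+1$.

Only the last case can fail (N1), and it requires $\operatorname{reach}(P)>k+1$. This proves (a).

For (b), run $H$ in the given ordering, then $P$ at full strength, then $y$, then $z$. Agent $y$ copies $P$. Agent $z$ announces 1 on $f$, announces 0 on $\bar f$, and otherwise copies $y$.

The new flag is $(a_y,a_z)=(0,1)$, which occurs exactly when $a_y=0$ and $f$ occurs. It has the stated evidence and probability. The outcome $(1,1)$ has evidence $W+\log\frac{1-P_0(f)}{1-\pi}$, which lies between $W$ and $W-\log(1-\pi)$. ∎

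### 3.6 Assembling the Network

*Proof of Theorem 3.1.* Increase $k_0$ so that $k_0\ge x_0$. Apply Lemma 3.8 with $\Delta=k_0+3$, and let $K=\lceil B\rceil$. For $1\le i<K$, Lemma 3.6 gives a fixed port $Q_i$ whose reach $W_i$ is within $1/(4K)$ of $k_0+i+i/K$. Let $Q_K=P_\varphi$, with reach $W_K$, and define
$$H_0=A_m,\qquad H_i=F(H_{i-1},Q_i)\quad(1\le i\le K).$$

Take the spine of length $2^{Cm}$ over $H_K$, where $C$ is a large integer constant, and let $n_0$ be its number of vertices. The graph $G_{\varphi,m}$ consists of this spine and a *tail*, which is a path of $n_0^2$ further vertices joined at one end to the root. It is connected and undirected.

*Unsatisfiable formulas.* By Lemmas 3.9(a) and 3.10(a), the gadget $H_{K-1}$ is $(K-1,c')$-noisy for a constant $c'>0$. Since $W_K\le B\le K$, the reach of $H_K$ is at most a constant $C_1$, independent of $\varphi$ and $m$. The spine therefore has reach at most $C_1+1$.

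Extending a port by a path does not change its reach. So each tail agent has a port of reach at most $C_1+1$ on one side, and at most a port of reach 1 on the other. Under any ordering its absolute evidence is at most $C_1+3$. The tail contains at least half of the agents, so
$$\overline{\mathcal L}^*(G_{\varphi,m},\mu^B)\le1-\tfrac12\operatorname{err}(C_1+3).\tag{2}$$

*Satisfiable formulas.* Here $k_0+K+2\le W_K\le B'$. Thus $W_1>k_0+1$ and $W_{i+1}\ge W_i+1+1/(2K)$ for all $i<K$.

As $m$ grows, the flag of $A_m$ has evidence tending to infinity and probability tending to zero. For $m$ above a constant, Lemma 3.10(b) therefore applies at each of the $K$ filters. It gives an outcome of $H_K$ with evidence at least $2m-O(1)\ge m$ and probability $2^{-O(m)}$.

For large $C$, Lemma 3.3(b) gives an ordering in which the root of the spine has error at most $2\lambda^{-m}$. Let the tail act afterwards, in order along the path. Every tail agent copies the root, so
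$$\overline{\mathcal L}^*(G_{\varphi,m},\mu^B)\ge1-2\lambda^{-m}-1/n_0.\tag{3}$$

Take $m=\lceil\log_2|\varphi|\rceil+m_0$ for a large constant $m_0$. The graph has $n=2^{\Theta(m)}$ vertices and is constructed in polynomial time. Bounds (2) and (3) give the theorem. ∎

Keeping $\varphi$ fixed and letting $m\to\infty$ shows that the family $(G_{\varphi,m})_m$ achieves asymptotic truth learning if and only if $\varphi$ is satisfiable.

## 4 Proof of NP-hardness for Majority Dynamics

On directed graphs there is a simpler mechanism. A group of agents can either supply independent signals or relay a prediction, but cannot do both.

**Theorem 4.1.** *Fix $p\in(\frac12,1)$. Given a directed graph $G$ on $n$ vertices, it is NP-hard to distinguish $\overline{\mathcal L}^*(G,\mu^M)\ge1-O(n^{-1/3})$ from $\overline{\mathcal L}^*(G,\mu^M)\le1-(1-p)^{12}/18$.*

*Proof.* By Håstad's theorem [8], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least $\frac19$ of the clauses. Let the formula have $M$ clauses and at most $3M$ variables, and put $k=M+7$.

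For each literal $\ell$, create agents $\ell_1,\dots,\ell_k$. For $i\ge3$, agent $\ell_i$ observes $\ell_{i-1}$ and $\ell_{i-2}$. The two *heads* $\ell_1,\ell_2$ observe $\bar\ell_3,\dots,\bar\ell_{k-2}$, where $\bar\ell$ is the opposite literal.

Each clause has two *clause agents*, who observe $\ell_{k-1}$ and $\ell_k$ for each of its literals. It also has $k^2$ *followers*, who observe the two clause agents. Then $n=\Theta(k^3)$. The followers make up at least half of the network, and all but an $O(1/k)$ fraction of it.

*Satisfiable formulas.* For each false literal, let $\ell_{k-2},\dots,\ell_3$ act first, in that order. They see no predictions and reveal their signals. Next come the agents of each true literal in increasing order, then the clause agents, then the followers, and finally everyone else.

Both heads of a true literal are correct with probability $1-e^{-\Omega(k)}$, and in that case all its agents are correct. Clause agents see only agents of true literals. So each follower is correct with probability $1-e^{-\Omega(k)}$.

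*The other case.* Fix an ordering. Call $\ell$ *intact* if each $\ell_i$ with $3\le i\le k-1$ acts after both agents it observes. Call it *live* if it is intact and one of its heads sees a prediction.

If $\ell$ and $\bar\ell$ are intact and $\ell_3$ precedes $\bar\ell_3$, then the heads of $\ell$ see nothing. So opposite literals are never both live. At least $M/9$ clauses therefore contain no live literal.

For a literal that is not live, three wrong signals force $\ell_{k-1}$ and $\ell_k$ to be wrong. If it is intact, use the signals of $\ell_1,\ell_2,\ell_k$. Otherwise let $i\le k-1$ be the largest index that violates intactness, and use the signals of $\ell_i,\ell_{i+1},\ell_k$. Agent $\ell_i$ sees at most one prediction and so follows its signal. Then $\ell_{i+1}$ is wrong too, and the error propagates.

A follower of a clause with no live literal is thus wrong whenever these at most nine signals, the two clause agents' signals, and its own signal are wrong. This has probability at least $(1-p)^{12}$. ∎

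## 5 Approximating the Optimal LR

**Corollary 5.1.** *In the setting of Theorem 3.1 or of Theorem 4.1, there is a $c>0$ for which each of the following is NP-hard:*

1. *NETWORK LEARNING, for every fixed $\varepsilon\in(0,c)$;*
2. *estimating the optimal learning rate within additive error $c/3$;*
3. *estimating the least expected number of wrong predictions within a factor $n^{c/2}$.*

*Proof.* For small enough $c$, both reductions give networks whose least expected number of mistakes is either at most $n^{1-c}$ or at least $cn$. We may take $n$ above any constant by increasing $m$ or repeating clauses. Each of the three tasks then separates the two cases. ∎

## 6 Conclusion

Unless $\mathsf P=\mathsf{NP}$, no polynomial-time test separates the networks on which a good ordering achieves asymptotic truth learning from those on which every ordering fails. For Bayesian agents with a uniform prior and fair-coin tie-breaking, this holds on connected undirected graphs at every fixed rational signal accuracy.

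**Future Work.** The rings depend on random tie-breaking, so our proof does not cover Bayesian agents who follow their own signal at a tie. The construction also uses large cliques, which leaves graphs of bounded degree open. For majority vote, our theorem covers only directed graphs.

## A Learning Rates of Stars and Rings

*Proof of Lemma 3.4(a).* Leaves that precede the root reveal their signals, so the root takes a majority of between 1 and $2j+1$ signals. With a fair coin at ties, $2i+2$ signals give the same accuracy as $2i+1$.

Going from $2i+1$ to $2i+3$ signals lowers the error by $(p-\bar p)\binom{2i+1}{i}(p\bar p)^{i+1}$. Since the error tends to zero,
$$\operatorname{err}(V_j)=(p-\bar p)\sum_{i\ge j}\binom{2i+1}{i}(p\bar p)^{i+1}.$$
The ratio of consecutive terms is $p\bar p\,(4i+6)/(i+2)$, which is below $4p\bar p$ and tends to it. The same is then true of $\operatorname{err}(V_{j+1})/\operatorname{err}(V_j)$. The accuracies increase to 1, so $V_{j+1}-V_j>\rho$ and $V_{j+1}-V_j\to\rho$. ∎

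*Proof of Lemma 3.4(b).* Let $u_0,\dots,u_k$ be the path left after removing the root. Consider an agent who sees just one prediction, of accuracy $p$. Equivalently in law, it copies that prediction with probability $\frac12$ and otherwise announces its own signal. Its accuracy is again $p$.

From any end of the path that precedes the root, follow earlier neighbors until reaching an agent who sees nobody. Every other agent on this chain sees exactly one prediction. So the end has accuracy $p$, and a root that sees at most one end has accuracy $p$.

Suppose the root sees both ends. If their chains are disjoint, the ends are independent and the root has accuracy $\hat p$.

Otherwise the chains meet at a common source and together use all $k$ edges. With probability $2^{-k}=t$, every step copies and the two ends repeat the same signal. In the remaining case they repeat two different signals. Disagreement of the ends has evidence 0, while agreement on 1 has evidence
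$$\log\frac{tp+(1-t)p^2}{t\bar p+(1-t)\bar p^2}>1.$$
So the root follows the ends when they agree and its signal otherwise. Its accuracy is $tp+(1-t)\hat p$. All three cases occur under suitable orderings. ∎

## B Full Proof of Lemma 3.6

We first obtain coarse control of the reach. We then find a gadget whose reach is slightly raised by a ring, and use it to set the digits of the reach one after another.

**Lemma B.1.** *For every $\eta>0$, each open interval of length $\eta$ far enough to the right contains the reach of a connected port.*

*Proof.* By Lemma 3.4(a), there are indices $r,s$ such that $x=V_{r+1}+V_s$ and $x'=V_r+V_{s+1}$ satisfy $0<x-x'<\eta/2$.

For fixed $h$, the numbers $ix+(h-i)x'$ with $0\le i\le h$ run from $hx'$ to $hx$ in steps of $x-x'$. For large $h$, consecutive ranges overlap. So the given interval contains $y+1$, where $y$ is the reach of a disjoint union of stars. By Lemma 3.3, spines over that union have reach tending to $y+1$. ∎

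**Lemma B.2.** *There are constants $R_0$ and $c,C>0$, with $\lambda^{R_0}$ rational, and gadgets $D_t$ consisting of a fixed graph with one $\mathrm{Ring}(t)$ attached, such that for all small $t$:*

- *$\operatorname{reach}(D_t)\le R_0+Ct$;*
- *some ordering has an outcome with evidence at least $R_0+ct$ and $P_1$-probability at least $c$.*

*Proof.* Let $D_t$ be a clique gadget with members $u,u',v,w$. Their ports are $\mathrm{Ring}(t)$, the large star, $\mathrm{Star}(j)$, and a fixed port of reach $Z$. We will choose $j$ and then $Z$. Put $s_0=U-V_1>1$.

By Lemmas 3.4 and 3.5(b), every history involving only $u$ and $u'$ has evidence within $O(t)$ of a finite set $\Sigma_0$, which does not depend on $j$. Each of these two members changes the evidence by at most $U+1$.

If $v$ acts after such a history and sees a port prediction of strength above $3U+3$, it copies that prediction, and $u$ and $u'$ herd if they act later. Hence every history without $w$ has evidence either bounded independently of $j$, or of the form
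$$\pm V_{j-i}+s+O(t),\qquad s\in\Sigma_0,\quad 0\le i\le j.$$

Only finitely many of the numbers $s-s_0-i\rho$, with $s\in\Sigma_0$ and $i\ge0$, are positive. Choose $\eta>0$ so that those all exceed $3\eta$. We have $V_j-V_{j-i}\ge i\rho$, with convergence to $i\rho$ for each fixed $i$. For large $j$, every number $V_{j-i}+s$ is therefore either at most $V_j+s_0$ or above $V_j+s_0+2\eta$.

Fix a sufficiently large $j$. By Lemma B.1, choose the port of $w$ so that
$$V_j+s_0<Z-1<V_j+s_0+\eta .$$
Put $R_0=Z+V_j+s_0$. All accuracies are rational, so $\lambda^{R_0}$ is rational. For small $t$, each $S\in\Sigma$ below $Z-1$ is at most $V_j+s_0+O(t)$. Lemma 3.5(c) now gives the upper bound.

For the lower bound, turn the ring on, so that its strength is $V_1-\Theta(t)$, and run the other ports at full strength. Consider the history in which $u,u',v,w$ announce $0,1,1,1$ in that order. Lemma 3.5(a) applies at each step. The history has constant probability and evidence
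$$-(V_1-\Theta(t))+U+V_j+Z=R_0+\Theta(t).\qquad\blacksquare$$

*Proof of Lemma 3.6.* Let $E_t$ be $D_t$ together with $k$ isolated terminals, for a constant $k$ chosen below. Put $\Lambda=R_0+k+1$ and $e_0=\operatorname{err}(\Lambda)$. Say that a port has *surplus* $d$ if its least error is $(1-d)e_0$.

*One step.* The root of $P\circ E_t$ does best when it sees all terminals and $P$ runs at full strength. So the surplus of $P\circ E_t$ is a function $G_t(d)$ of the surplus $d$ of $P$. We define $G_t$ for all real $d$ near 0 by using an input with error $(1-d)e_0$.

The function $G_t$ is nondecreasing and 1-Lipschitz. It is the maximum of a constant number of affine functions, one for each law of the terminals and each decision rule of the root. Their coefficients are rationals with $O(\log\frac1t)$ bits, and Lemma 3.4(b) lets us compute them in polynomial time.

We claim that for small $t$,
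$$G_t(0)\le C'p^kt,\qquad G_t(d)\ge d+\kappa(c't-d)\quad\text{for }0\le d\le c't.\tag{4}$$
Here $C',c'>0$ do not depend on $k$, and $\kappa\in(0,1)$ does not depend on $t$.

For the first bound, let $\xi$ range over the outcomes of the terminals of $E_t$ together with the root's signal. The root's gain in accuracy over copying $P$ is
$$\sum_{\operatorname{ev}(\xi)>\Lambda}\bigl(e_0P_1(\xi)-(1-e_0)P_0(\xi)\bigr)\le e_0(1-\lambda^{-Ct})\sum_{\operatorname{ev}(\xi)>\Lambda}P_1(\xi),$$
because $\operatorname{ev}(\xi)\le\Lambda+Ct$. If $Ct<2$, evidence above $\Lambda$ requires all $k$ isolated terminals to announce 1. The last sum is therefore at most $p^k$.

The second bound follows from Lemma 3.3(b) with $R=\Lambda+ct$, since $\operatorname{err}(\Lambda+ct)\le(1-c't)e_0$ for $c'=\frac14c\ln\lambda$ and small $t$. This proves (4). Now fix $k$ with $C'p^k\le c'/4$.

*A short interval.* Given a small rational target $d>0$, choose a power $t$ of $\frac12$ with $c't/4\le d\le c't/2$. By (4),
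$$G_t(0)\le d\le G_t((1-\kappa)d).$$
So we can compute $d'\in[0,(1-\kappa)d]$ with $G_t(d')=d$. Repeat with target $d'$ until the target is below $2^{-b}$. This takes $O(b)$ steps. Each uses a ring of length $O(b)$ and adds $O(b)$ bits to the numbers involved.

Start from a spine of length $O(b)$ over $E_{2^{-b}}$. By Lemma 3.3, its surplus is $O(2^{-b})$ in absolute value. Apply the operations $P\mapsto P\circ E_t$ for the chosen values of $t$, in reverse order. Each $G_t$ is 1-Lipschitz, so the final surplus is within $O(2^{-b})$ of $d$. For some integer constant $h$, we can thus realize every reach in $[\Lambda,\Lambda+1/h]$ to within $O(2^{-b})$.

*All large values.* Put $x_0=h\Lambda+1$. Write $x\in[x_0,x_1]$ as $x=1+i+hy$, where $i\ge0$ is an integer and $y\in[\Lambda,\Lambda+1/h]$. Let $H$ consist of $i$ isolated terminals and $h$ copies of the port constructed for $y$.

The reach of $H$ is $x-1+O(2^{-b})$. At full strength it is attained by the all-ones outcome, whose $P_1$-probability is at least $2^{-h-i}=\Omega(1)$. By Lemma 3.3, a spine of length $O(b)$ over $H$ has reach $x+O(2^{-b})$. This port is connected, and increasing $b$ by a constant completes the proof. ∎
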